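\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Classical solutions of HJB equations with monotone generators under $G$-framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the value function of a recursive control problem driven by $G$-Brownian motion is a classical solution of its Hamilton-Jacobi-Bellman equation. The generator is the sum of a Lipschitz function and a uniformly continuous non-increasing function $\varphi(y)$, the other coefficients are Lipschitz, and the diffusion is non-degenerate. For a scalar state, we prove that the value function is classical for every Lipschitz terminal cost if and only if the local logarithmic potential of the measure $-d\varphi$ is continuous as a map into $[0,\infty]$. Thus monotonicity is not enough, Dini continuity is not needed, and making $\varphi$ more singular can restore regularity. The same criterion holds in every dimension for the semilinear heat equation with bounded Lipschitz data. For general $G$ in higher dimensions, with the control acting only on the $dt$ terms, we prove that the condition is necessary, and that it is sufficient when the potential is finite.
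\end{abstract}

\textbf{MSC-classification}: 60G65, 93E20, 35B65, 35K55

\section{Introduction}

Recursive costs go back to the stochastic differential utility of Duffie and Epstein \cite{DE}. Peng \cite{P92} connected the corresponding control problem with a Hamilton-Jacobi-Bellman (HJB) equation. Under volatility uncertainty the cost solves a $G$-BSDE in the sense of Hu et al. \cite{HJPS}, and the control problem with Lipschitz coefficients was treated by Hu and Ji \cite{HJ}. Song \cite{Song} solved $G$-BSDEs with monotone generators. More recently, Tang \cite{Tang} showed that the value function $V$ is still a viscosity solution when the generator is only uniformly continuous and monotone in $y$. If the generator is a Lipschitz function plus a non-increasing function $\varphi(y)$, the equation reads
\begin{equation}\label{hjb}
\partial_tV+H(t,x,V,DV,D^2V)+\varphi(V)=0,\qquad V(T,\cdot)=\Phi .
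\end{equation}

The classical verification theorem, and the identification of the solution of the $G$-BSDE by It\^o's formula, ask for $V\in C^{1,2}$. For non-degenerate equations that are convex or have one space variable, this holds when $\varphi$ is Lipschitz. Does it survive when Lipschitz continuity is replaced by continuity and monotonicity?

Two lines of earlier work come close to this question. Schauder theory gives continuous second derivatives when the right-hand side has a Dini modulus of continuity; see Kovats \cite{Kov} and Zou and Chen \cite{ZC} for fully nonlinear equations. Without any modulus, Shahgholian \cite{Sh} proved that monotonicity gives \emph{bounded} second derivatives for $\Delta v+\varphi(v)=0$. We refer to \cite{IMN} for extensions and to \cite{SUW} for the parabolic two-phase obstacle problem. Continuity of $\varphi$ alone does not give this bound, by an example of Koch and Nadirashvili \cite{KN}. We know of no result that decides when the derivatives are \emph{continuous} for monotone $\varphi$ below the Dini threshold, even for the heat equation in one space variable.

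Our answer involves the local logarithmic potential of the measure $\mu=-d\varphi$,
\begin{equation}\label{pot}
\I(y)=\int_\R\log^+\frac1{|y-a|}\,\mu(da)=\int_0^1\frac{\varphi(y-s)-\varphi(y+s)}{s}\,ds\in[0,\infty],
\end{equation}
and the condition
\begin{enumerate}
\item[{\bf (D)}] $\I$ is continuous as a map from $\R$ into $[0,\infty]$.
\end{enumerate}
The value $+\infty$ is allowed. Suppose that the other coefficients are Lipschitz and the diffusion is non-degenerate. For a scalar state, Theorem \ref{main} shows that {\bf (D)} is necessary and sufficient for $V$ to be classical for all Lipschitz $\Phi$. Here the volatility may be both controlled and uncertain. The same criterion holds for $\partial_tV+\frac12\Delta V+\varphi(V)=0$ in every dimension, with bounded Lipschitz $\Phi$.

For the general problem in higher dimensions, with the control acting only on the $dt$ terms, we prove that {\bf (D)} is necessary, and that it is sufficient if $\I$ is finite. We do not settle sufficiency in that setting when $\I$ takes the value $+\infty$.

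The mechanism is as follows. Formally, $\partial_tV$ solves a linear equation with killing rate $-\varphi'(V)\ge0$. Consider a non-degenerate spatial maximum of $V$ at which $\partial_tV>0$. There every scale contributes to the killing, and the contributions add up to a multiple of $\I(V)$. As time varies, the maximal value runs through an interval. A discontinuity of $\I$ therefore becomes a discontinuity of $\partial_tV$. At a level where $\I=\infty$ no Schauder estimate is available. Instead, the infinite killing forces the second-order expansion of $V$ at a critical point to have one sign, and we show that such expansions are stable.

Section \ref{s2} fixes the setting and recalls the parabolic estimates that we need. Section \ref{s3} studies the time derivative of $V$. The criterion is stated and proved in Section \ref{s4}, and Section \ref{s5} applies it to examples. One estimate is proved in the Appendix.

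\section{Preliminaries}\label{s2}

\subsection{The control problem}
Let $B$ be a $d$-dimensional $G$-Brownian motion, where $G(A)=\frac12\max_{\gamma\in\Gamma}\tr(\gamma A)$ and $\Gamma$ is a compact set of positive definite matrices. Let $U\subset\R^m$ be compact. For a $U$-valued control $u\in M_G^2(t,T)$, consider
\begin{align*}
dX_s&=b(s,X_s,u_s)ds+h^{ij}(s,X_s,u_s)d\langle B^i,B^j\rangle_s+\sigma(s,X_s,u_s)dB_s,\\
-dY_s&=[\varphi(Y_s)+f(s,X_s,Y_s,Z_s,u_s)]ds+g^{ij}(s,X_s,Y_s,Z_s,u_s)d\langle B^i,B^j\rangle_s-Z_sdB_s-dK_s,
\end{align*}
with $X_t=x\in\R^n$ and $Y_T=\Phi(X_T)$. Here $K$ is a decreasing $G$-martingale, and $h^{ij},g^{ij}$ are symmetric in $i,j$. The value function is $V(t,x)=\operatorname{ess\,inf}_uY_t$. We assume throughout:
\begin{enumerate}
\item[{\bf (A1)}] $b,h^{ij},\sigma,f,g^{ij},\Phi$ are deterministic and Lipschitz in all variables, including time;
\item[{\bf (A2)}] $\sigma\sigma^T$ is positive definite at every $(t,x,u)$;
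\item[{\bf (A3)}] either $n=1$, or $\sigma,h^{ij},g^{ij}$ do not depend on $u$;
\item[{\bf (A4)}] $\varphi:\R\to\R$ is uniformly continuous and non-increasing.
\end{enumerate}

\begin{theorem}[{\cite[Lemmas 3.17, 4.2 and Theorem 4.3]{Tang}}]\label{tang}
The function $V$ is deterministic, Lipschitz in $x$ and locally $\frac12$-H\"older in $t$. These bounds depend on $\Phi$ only through $|\Phi(0)|$ and its Lipschitz constant. Moreover, $V$ is a viscosity solution of \eqref{hjb} with
\[
H(t,x,y,p,A)=\inf_{u\in U}\Big\{G\big(\sigma^TA\sigma+2(\langle p,h^{ij}\rangle+g^{ij})_{ij}\big)+\langle p,b\rangle+f\Big\},
\]
where $f$ and $g^{ij}$ are evaluated at $(t,x,y,\sigma^Tp,u)$.
\end{theorem}

We call $V$ \emph{classical} if $V\in C^{1,2}((0,T)\times\R^n)$. Points of space-time are written $\zeta=(t,x)$. For $(x,y,p)$ in a bounded set there are constants $0<\lambda\le\Lambda$ and $C$ such that
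\begin{gather}
\lambda\tr A'\le H(\zeta,y,p,A+A')-H(\zeta,y,p,A)\le\Lambda\tr A'\qquad(A'\ge0),\label{ell}\\
|H(\zeta,y,p,A)-H(\zeta',y',p',A)|\le C\big((1+|A|)|\zeta-\zeta'|+|y-y'|+|p-p'|\big).\label{lip}
\end{gather}
If $n\ge2$, then $H$ is convex in $A$.

\subsection{Parabolic estimates}
Put $Q_r(\zeta)=[t,t+r^2]\times\bar B_r(x)$ and $Q_r=Q_r(0,0)$. Let $\|\cdot\|_{\zeta,r}$ be the $L^{n+1}$ norm on $Q_r(\zeta)$ for the normalized Lebesgue measure. The letter $L$ denotes an operator $\partial_t+a^{ij}\partial_{ij}+\beta^i\partial_i$ with measurable coefficients, where $\lambda\Id\le a\le\Lambda\Id$ and $\beta$ is bounded. We use the Aleksandrov-Krylov maximum principle, the local maximum principle and the Krylov-Safonov H\"older estimate; see \cite{Kry,W,CKS}. We also use the growth theorem of Krylov and Safonov in the following form.

\begin{proposition}[\cite{Kry,W}]\label{growth}
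For each $\delta\in(0,1)$ there are $\kappa,c\in(0,1)$, depending only on $\delta,n,\lambda,\Lambda$ and the bound of $\beta$, with the following property. Let $r\le1$ and $N\ge0$, and let $v\in W^{1,2}_{n+1}(Q_r)$ satisfy $v\ge0$ and $Lv\le N$. If $v\ge m$ on a subset of measure at least $\delta|Q_r|$, then $v\ge cm-Nr^2$ on $Q_{\kappa r}$.
\end{proposition}

If $Lv\ge-N$ only on $\{v>0\}$, these results apply to $v^+$ as though $Lv^+\ge-N$. This follows by smooth convex approximation of the positive part.

By {\bf (A3)}, the equations obtained by freezing $(\zeta,y,p)$ in $H$ have interior $C^{2+\alpha}$ estimates. This is Kruzhkov's theorem \cite{Kru} for $n=1$ and the Evans-Krylov theorem \cite{Kry,W} in the convex case. The $W^{1,2}_q$ theory therefore applies.

\begin{proposition}[\cite{W,CKS}]\label{sob}
For every $q<\infty$ we have $V\in W^{1,2}_{q,\mathrm{loc}}((0,T)\times\R^n)$, and \eqref{hjb} holds a.e. The interior bounds depend only on $q$, the domains, the coefficients and a local bound of $|V|$.
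\end{proposition}

Let $H_\zeta(A)=H(\zeta,V(\zeta),DV(\zeta),A)$. By Proposition \ref{sob}, the Sobolev embedding and \eqref{lip}, we have locally uniformly in $\zeta$
\begin{equation}\label{freeze}
\|H(\cdot,V,DV,D^2V)-H_\zeta(D^2V)\|_{\zeta,r}\le Cr^{1/2},\qquad \sup_{Q_r(\zeta)}|V-V(\zeta)|\le Cr .
\end{equation}

\subsection{The potential}
Set $\omega(y,s)=\varphi(y-s)-\varphi(y+s)$ and $\I_\delta(y)=\int_0^\delta\omega(y,s)\,ds/s$, so that $\I=\I_1$. The functions $\int_\delta^1\omega(\cdot,s)\,ds/s$ are continuous and increase to $\I$ as $\delta\downarrow0$. Hence $\I$ is lower semicontinuous, and {\bf (D)} fails if and only if
\begin{equation}\label{fail}
\text{there are }y_k\to y_0\text{ such that }\I(y_0)<\lim_{k\to\infty}\I(y_k)\le\infty .
\end{equation}
If {\bf (D)} holds and $\I(y_0)<\infty$, then each $\I_\delta$ is continuous at $y_0$, and so
\begin{equation}\label{tail}
\lim_{\delta\to0}\ \limsup_{y\to y_0}\I_\delta(y)=0 .
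\end{equation}

\section{The time derivative of the value function}\label{s3}

In this section $\zeta$ ranges over a compact subset of $(0,T)\times\R^n$, on which the constants may depend, and $r$ is small. We use only \eqref{ell}, \eqref{lip}, {\bf (A4)} and the regularity of $V$. The results therefore apply also to $-V$, with $-\varphi(-\,\cdot)$ in place of $\varphi$.

\subsection{Difference quotients}
Let $w_\ell(t,x)=(V(t+\ell,x)-V(t,x))/\ell$ for $\ell>0$. Subtracting the equations at times $t+\ell$ and $t$, we find an operator $L$, depending on $\ell$, such that
\begin{equation}\label{dq}
Lw_\ell=\frac{\varphi(V)-\varphi(V+\ell w_\ell)}{\ell}+R_\ell,\qquad |R_\ell|\le C(1+|D^2V|+|w_\ell|).
\end{equation}
By monotonicity, the first term on the right is non-negative where $w_\ell>0$ and non-positive where $w_\ell<0$.

\begin{lemma}\label{bdd}
The derivative $\partial_tV$ is locally bounded. If $n=1$, then $V\in W^{1,2}_{\infty,\mathrm{loc}}$.
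\end{lemma}
\begin{proof}
By Proposition \ref{sob}, $w_\ell$ and $R_\ell$ are bounded in $L^{n+1}_{\mathrm{loc}}$ uniformly in $\ell$. Apply the local maximum principle to $w_\ell^+$ and $w_\ell^-$. For $n=1$, the equation and \eqref{ell} then bound $V_{xx}$.
\end{proof}

For $\zeta=(t,x)$ define
\begin{gather*}
\tau(\zeta,r)=w_{r^2}(\zeta),\qquad
E(\zeta,r)=r^{-2}\sup_{(t',x')\in Q_r(\zeta)}|V(t',x')-V(t,x')-(t'-t)\tau(\zeta,r)|,\\
\eta(\zeta,r)=\big\|(t',x')\mapsto\varphi(V(t',x'))-\varphi(V(t,x'))\big\|_{\zeta,r}.
\end{gather*}
Thus $\eta$ measures the oscillation of $\varphi(V)$ in time only. By \eqref{freeze},
\begin{equation}\label{etaom}
\eta(\zeta,r)\le\omega(V(\zeta),Cr),
\end{equation}
which tends to $0$ uniformly as $r\to0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{camp}
We have $E(\zeta,r)\to0$ uniformly as $r\to0$. Moreover, there is $\theta\in(0,\frac12)$ such that for all $J\ge1$
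\begin{equation}\label{sum}
|\tau(\zeta,\theta^Jr)-\tau(\zeta,r)|\le C\Big(E(\zeta,r)+r^{1/2}+\sum_{j=0}^{J-1}\eta(\zeta,\theta^jr)\Big).
\end{equation}
Here $\theta$ and $C$ depend only on $n,\lambda,\Lambda$ and the constant in \eqref{freeze}.
\end{lemma}

In the rest of this section we suppose that $V\in W^{1,2}_{\infty,\mathrm{loc}}$. Then $|R_\ell|\le C$, so that $Lw_\ell^\pm\ge-C$. Put
\[
M(\zeta,r)=\operatorname*{ess\,sup}_{Q_r(\zeta)}(\partial_tV)^+ .
\]
Note that $w_\ell^+\le M(\zeta,2r)$ on $Q_r(\zeta)$ when $\ell\le r^2$.

\begin{lemma}\label{usc}
Let $V\in W^{1,2}_{\infty,\mathrm{loc}}$. The right derivative $w(\zeta)=\lim_{r\to0}\tau(\zeta,r)$ exists at every point, and $w^+(\zeta)=\lim_{r\to0}M(\zeta,r)$. The functions $w^+$ and $w^-$ are upper semicontinuous.
\end{lemma}
\begin{proof}
Let $M_+=\lim_{r\to0}M(\zeta,r)$, and define $M_-$ in the same way from $(\partial_tV)^-$. Suppose that $(\partial_tV)^+\le M_+-2\varepsilon$ on a fraction $2\delta$ of $Q_r(\zeta)$. Apply Proposition \ref{growth} to $M(\zeta,2r)-w_\ell^+$ and let $\ell\to0$. This gives
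\[
M(\zeta,\kappa r)\le M(\zeta,2r)-c\varepsilon+Cr^2,
\]
which is impossible for small $r$. Hence $(\partial_tV)^+\to M_+$ in normalized measure on $Q_r(\zeta)$ as $r\to0$. Likewise $(\partial_tV)^-\to M_-$. So $M_+M_-=0$, and the mean of $\partial_tV$ over $Q_r(\zeta)$ tends to $M_+-M_-$. This mean differs from $\tau(\zeta,r)$ by at most $E(\zeta,r)$. Therefore $w(\zeta)$ exists and $w^\pm(\zeta)=M_\pm$.

We know that $w_\ell^+\le M(\zeta,2r)$ on $Q_r(\zeta)$. On $[t-r^2,t]\times\bar B_r(x)$ the maximum principle gives
\[
w_\ell^+(t',x')\le M(\zeta,2r)+Cr^{-2}\big(|x'-x|^2+C(t-t')\big).
\]
Let first $\ell\to0$, then $\zeta'\to\zeta$, and then $r\to0$. We get $\limsup_{\zeta'\to\zeta}w^+(\zeta')\le w^+(\zeta)$. The proof for $w^-$ is the same.
\end{proof}

At scales below $|DV|$, the modulus of continuity of $\varphi$ does not affect the convergence of $\tau$.

\begin{lemma}\label{noncrit}
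Let $V\in W^{1,2}_{\infty,\mathrm{loc}}$ and fix $N>0$. As $r\to0$, we have
\[
\sum_{j\ge0}\eta(\zeta,\theta^jr)\to0\qquad\text{and}\qquad w(\zeta)-\tau(\zeta,r)\to0,
\]
uniformly over those $\zeta$ for which $r\le N|DV(\zeta)|$.
\end{lemma}
\begin{proof}
Let $p=DV(\zeta)$ and $l(x')=V(\zeta)+\langle p,x'-x\rangle$. On $Q_r(\zeta)$ we have $|V-l|\le Cr^2$. Let $\mu_0$ be the restriction of $\mu$ to a bounded interval containing the relevant values of $V$. Then
\[
|\varphi(V(t',x'))-\varphi(V(t,x'))|\le\mu_0\big([l(x')-Cr^2,l(x')+Cr^2]\big).
\]
The right side is bounded, and by Fubini's theorem its mean over $B_r(x)$ is at most $Cr/|p|$. Applying this at the scale $\theta^jr$ gives $\eta(\zeta,\theta^jr)\le C(N\theta^j)^{1/(n+1)}$. Together with \eqref{etaom} and dominated convergence, this proves the first claim. The second follows from \eqref{sum}.
\end{proof}

\subsection{The loss at a critical point}
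We write
\[
V_{\zeta,r}(s,\xi)=r^{-2}\big(V(t+r^2s,x+r\xi)-V(\zeta)\big),\qquad q_{\tau,P}(s,\xi)=\tau s+\tfrac12\langle P\xi,\xi\rangle .
\]
The following estimate brings in the potential. It is used for both directions of the criterion.

\begin{proposition}\label{loss}
Let $V\in W^{1,2}_{\infty,\mathrm{loc}}$. Let $\tau>0$, and let $P$ be a symmetric matrix with a negative eigenvalue. There are $\delta,\kappa,C>0$ with the following property. If $r_0\le\delta$ and
\[
\sup_{Q_2}|V_{\zeta,r}-q_{\tau,P}|\le\delta\quad\text{for all }r\le r_0,
\]
then
\begin{equation}\label{lossineq}
\I_{\kappa r_0^2}(V(\zeta))\le C\big(M(\zeta,2r_0)-w^+(\zeta)+r_0^2\big).
\end{equation}
\end{proposition}
\begin{proof}
Put $y=V(\zeta)$. It suffices to prove that
\begin{equation}\label{step}
M(\zeta,\kappa r)\le M(\zeta,2r)-c\,\omega(y,\kappa r^2)+Cr^2\qquad(r\le r_0).
\end{equation}
Indeed, summing \eqref{step} over $r=(\kappa/2)^jr_0$ and using Lemma \ref{usc} gives \eqref{lossineq}.

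Write $q=q_{\tau,P}$, $v=V_{\zeta,r}$, $M=M(\zeta,2r)$ and $\tilde\varphi(a)=\varphi(y+r^2a)$. In this proof $w_\ell$ denotes the time difference quotient of $v$. On $Q_1$, \eqref{dq} becomes
\begin{equation}\label{dq2}
Lw_\ell\ge\ell^{-1}\big(\tilde\varphi(v)-\tilde\varphi(v+\ell w_\ell)\big)-Cr^2 .
\end{equation}

{\bf Step 1.} Since $\tau>0$ and $P$ has a negative eigenvalue, there is an interior point $\zeta_1=(s_1,\xi_1)$ of $Q_{1/2}$ with $q(\zeta_1)=0$ and $P\xi_1\ne0$. Let $\rho>0$ be small. It is fixed in Step 3, and until then $c$ and $C$ do not depend on it. The number $\delta\le\rho^2$ is chosen after $\rho$.

Since $D^2v$ is bounded, interpolation gives $|Dv-Dq|\le C\sqrt\delta$ on $Q_1$. Thus $c\le|Dv|\le C$ on $Q_{2\rho}(\zeta_1)$. On this cylinder $v(s+1,\xi)-v(s,\xi)\ge\tau-2\delta$. By Lemma \ref{noncrit}, $\partial_sv\ge\tau/2$ there if $\delta$ is small. Consequently $w_\ell\ge\tau/2$ on $Q_\rho(\zeta_1)$ for small $\ell$.

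{\bf Step 2.} The source in \eqref{dq2} may be concentrated on a very thin set. To capture its mass we use a convex function of $v$, as in Tanaka's formula. Let $\nu$ be the restriction of $-d\tilde\varphi$ to $[-\rho^2,\rho^2]$. It has no atoms, and its mass is $m=\omega(y,\rho^2r^2)$. For $\ell'=\tau\ell/2\le\rho^2$, let $\psi\in C^2(\R)$ vanish near $-\infty$ and satisfy $\psi''(a)=\nu([a,a+\ell'])/\ell'$. Then
\[
0\le\psi'\le m,\qquad m(a-\rho^2)^+\le\psi(a)\le m(a+2\rho^2)^+ .
\]
On $Q_\rho(\zeta_1)$, Step 1 and \eqref{dq2} give
\[
Lw_\ell\ge\tfrac\tau2\psi''(v)-Cr^2,\qquad L(\psi(v))\le C\psi''(v)+Cm .
\]
Hence, for a small $c_1>0$, the function $W=M-w_\ell+c_1\psi(v)$ satisfies $W\ge0$ and $LW\le C(m+r^2)$ on $Q_\rho(\zeta_1)$.

{\bf Step 3.} On $Q_\rho(\zeta_1)$ we have $v=\langle P\xi_1,\xi-\xi_1\rangle+O(\rho^2)$. So $W\ge cm\rho$ on a fixed fraction of this cylinder. By Proposition \ref{growth}, for small $\rho$,
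\[
W\ge cm\rho-C(m+r^2)\rho^2\quad\text{on }Q_{\rho^2}(\zeta_1).
\]
On this smaller cylinder $|v|\le C\rho^2$, and thus $\psi(v)\le Cm\rho^2$. We can therefore fix $\rho$ so small that
\[
M-w_\ell^+=M-w_\ell\ge\tfrac12cm\rho-Cr^2\quad\text{on }Q_{\rho^2}(\zeta_1).
\]
Finally, apply Proposition \ref{growth} to $M-w_\ell^+$ on $Q_1$. It gives $M-w_\ell^+\ge c'm-Cr^2$ on $Q_\kappa$, where we may take $\kappa\le\rho^2$. Letting $\ell\to0$ proves \eqref{step}.
\end{proof}

\section{The classical solution of HJB equation}\label{s4}

We can now state the criterion.

\begin{theorem}\label{main}
Let {\bf (A1)}-{\bf (A4)} hold.
\begin{enumerate}
\item[(a)] If {\bf (D)} fails, there is a smooth $\Phi$, constant outside a compact set, for which $V$ is not classical.
\item[(b)] If {\bf (D)} holds, then $V$ is classical in each of the following cases:
\begin{enumerate}
\item[(i)] $n=1$;
\item[(ii)] $\I$ is finite everywhere;
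\item[(iii)] $n=d$, $G(A)=\frac12\tr A$, $\sigma=\Id$, the coefficients $b,h^{ij},f,g^{ij}$ vanish, and $\Phi$ is bounded.
\end{enumerate}
\end{enumerate}
\end{theorem}

\subsection{Necessity}
\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $y_k\to y_0$ as in \eqref{fail}. In particular $\I(y_0)<\infty$.

{\bf Step 1: the terminal cost.} By \eqref{ell}, we can fix $N>0$ such that
\begin{equation}\label{taustar}
\tau_*:=-H(T,0,y_0,0,-N\Id)-\varphi(y_0)>\max\{0,\,-H(T,0,y_0,0,0)-\varphi(y_0)\}.
\end{equation}
Let $\Phi_0\in C_c^\infty(\R^n)$ equal $-N|x|^2/2$ on $B_1$. Let $V^\varepsilon$ be the value function for $\Phi^\varepsilon=y_0+\varepsilon^2\tau_*+\Phi_0$. We show that $V^\varepsilon$ is not classical when $\varepsilon$ is small.

Given $\delta>0$, consider the two functions
\[
\Phi^\varepsilon(x)-\tau_*(T-t)\pm\delta\big(|x|^2+(2n\Lambda+1)(T-t)\big).
\]
By \eqref{ell} and continuity, they are a strict supersolution and a strict subsolution on a cylinder $[T-\rho',T]\times\bar B_\rho$, for all small $\varepsilon$. By Theorem \ref{tang}, $|V^\varepsilon-\Phi^\varepsilon|\le C\sqrt{T-t}$ there. After decreasing $\rho'$, they enclose $V^\varepsilon$ on the lateral boundary and at time $T$, hence on the whole cylinder. Since $\delta$ is arbitrary,
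\begin{equation}\label{veps}
v^\varepsilon(s,\xi):=\varepsilon^{-2}\big(V^\varepsilon(T+\varepsilon^2s,\varepsilon\xi)-y_0\big)\longrightarrow\tau_*(1+s)-\tfrac N2|\xi|^2
\end{equation}
locally uniformly on $(-\infty,0]\times\R^n$ as $\varepsilon\to0$.

{\bf Step 2: critical points at the levels $y_k$.} Let $\varepsilon$ be small and $s\in[-\frac32,-\frac12]$. By \eqref{veps}, the maximum of $v^\varepsilon(s,\cdot)$ over $\bar B_1$ is attained only in the interior. It is continuous in $s$, negative for $s=-\frac32$ and positive for $s=-\frac12$. Hence, for large $k$, there are points
\[
\zeta_k\in[T-\tfrac32\varepsilon^2,T-\tfrac12\varepsilon^2]\times\bar B_\varepsilon\quad\text{with}\quad V^\varepsilon(\zeta_k)=y_k,\quad DV^\varepsilon(\zeta_k)=0 .
\]
A subsequence converges to a point $\zeta^\varepsilon$ with $V^\varepsilon(\zeta^\varepsilon)=y_0$ and $DV^\varepsilon(\zeta^\varepsilon)=0$.

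The rescaled equations satisfy \eqref{ell} and \eqref{lip} uniformly in $\varepsilon$. So the $v^\varepsilon$ are bounded in $W^{1,2}_q([-2,-\frac18]\times B_2)$ for each $q$. Scaling back, we see that \eqref{freeze} holds for $V^\varepsilon$ at $\zeta^\varepsilon$ and $r\le\varepsilon/2$, with $C$ independent of $\varepsilon$. By \eqref{veps}, $\tau(\zeta^\varepsilon,\varepsilon/2)\to\tau_*$ and $E(\zeta^\varepsilon,\varepsilon/2)\to0$. If $V^\varepsilon$ is classical, \eqref{sum} and \eqref{etaom} therefore yield
\[
|\partial_tV^\varepsilon(\zeta^\varepsilon)-\tau_*|\le o(1)+C\I_{C\varepsilon}(y_0).
\]
The right side tends to $0$ with $\varepsilon$, because $\I(y_0)<\infty$.

{\bf Step 3: the contradiction.} Fix a small $\varepsilon$ and suppose that $V=V^\varepsilon$ is classical. Put $\tau=\partial_tV(\zeta^\varepsilon)$ and $P=D^2V(\zeta^\varepsilon)$. By Step 2 and \eqref{taustar},
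\[
\tau>\max\{0,\,-H(\zeta^\varepsilon,y_0,0,0)-\varphi(y_0)\}.
\]
The equation then shows that $P$ has a negative eigenvalue. By Taylor's formula, Proposition \ref{loss} applies at $\zeta_k$ for every small $r_0$ and all large $k$. Since $\partial_tV$ is continuous, \eqref{lossineq} gives
\[
\lim_{r_0\to0}\limsup_{k\to\infty}\I_{\kappa r_0^2}(y_k)=0 .
\]
The integral over $[\kappa r_0^2,1]$ in \eqref{pot} is continuous in $y$. Hence $\limsup_k\I(y_k)\le\I(y_0)$, which contradicts \eqref{fail}.
\end{proof}

\subsection{Sufficiency for a scalar state}
\begin{proof}[Proof of Theorem \ref{main}(b)(i)]
By Lemma \ref{bdd}, all of Section \ref{s3} applies. It suffices to prove that $w$ is continuous. Indeed, the equation then expresses $V_{xx}$ as a continuous function of $(\zeta,V,V_x,w)$.

Fix $\zeta_0$, and put $y_0=V(\zeta_0)$ and $\tau_0=w(\zeta_0)$. Three cases are immediate. If $\tau_0=0$, continuity at $\zeta_0$ follows from Lemma \ref{usc}. If $V_x(\zeta_0)\ne0$, then by Lemma \ref{noncrit} the continuous functions $\tau(\cdot,r)$ converge to $w$ uniformly near $\zeta_0$. If $\I(y_0)<\infty$, then \eqref{sum}, \eqref{etaom} and \eqref{tail} give
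\[
\lim_{r\to0}\limsup_{\zeta\to\zeta_0}|w(\zeta)-\tau(\zeta,r)|=0,
\]
which again implies continuity at $\zeta_0$.

It remains to treat the case $V_x(\zeta_0)=0$, $\I(y_0)=\infty$ and $\tau_0\ne0$. Passing to $-V$ if necessary, we assume $\tau_0>0$. By Lemma \ref{usc}, we only have to prove that $\liminf_{\zeta\to\zeta_0}w(\zeta)\ge\tau_0$.

{\bf Step 1: rescaled limits.} For $\tau\in\R$ let $P(\tau)$ be the solution of
\[
\tau+H(\zeta_0,y_0,0,P)+\varphi(y_0)=0 .
\]
By \eqref{ell}, it is continuous and strictly decreasing in $\tau$. We claim that if $\zeta_k\to\zeta_0$, $\rho_k\to0$ and $\tau(\zeta_k,\rho_k)\to\tau$, then
\begin{equation}\label{blow}
V_{\zeta_k,\rho_k}(s,\xi)-\rho_k^{-1}V_x(\zeta_k)\xi\longrightarrow q_{\tau,P(\tau)}(s,\xi)\quad\text{uniformly on }Q_2 .
\end{equation}
The functions on the left are bounded in $W^{1,2}_\infty$. Since $E(\zeta_k,2\rho_k)\to0$, each limit point has the form $\tau s+\chi(\xi)$, with $\chi\in C^{1,1}$ and $\chi(0)=\chi'(0)=0$. By stability, it is a viscosity solution of the equation frozen at $(\zeta_0,y_0,0)$. Thus $\chi''=P(\tau)$, which proves \eqref{blow}.

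In particular $V_{\zeta_0,r}\to q_{\tau_0,P(\tau_0)}$ as $r\to0$. If $P(\tau_0)<0$, Proposition \ref{loss} would give $\I(y_0)<\infty$. Hence $P(\tau_0)\ge0$, and so $P(\tau)>0$ for all $\tau<\tau_0$.

{\bf Step 2: a range of scales.} Suppose that $\zeta_k=(t_k,x_k)\to\zeta_0$ and $w(\zeta_k)<\tau_0-3\varepsilon$, where $0<3\varepsilon<\tau_0$. Put $r_j=\theta^j$ and $\tau_{k,j}=\tau(\zeta_k,r_j)$. Choose $j_k\to\infty$ so slowly that $\tau_{k,j_k}\to\tau_0$. By Lemma \ref{camp},
\[
\sup_{j\ge j_k}|\tau_{k,j+1}-\tau_{k,j}|\to0 .
\]
Also $\tau_{k,j}\to w(\zeta_k)$ as $j\to\infty$. So there are indices $b_k>a_k\ge j_k$ such that
\[
\tau_0-2\varepsilon\le\tau_{k,j}\le\tau_0-\varepsilon\quad(a_k\le j\le b_k),\qquad \tau_{k,a_k}-\tau_{k,b_k}\to\varepsilon .
\]
By \eqref{sum}, we reach a contradiction once we show that
\begin{equation}\label{goal}
\sum_{j=a_k}^{b_k}\eta(\zeta_k,r_j)\to0 .
\end{equation}

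{\bf Step 3: each level is met at boundedly many scales.} For $\tau\in[\tau_0-2\varepsilon,\tau_0-\varepsilon]$, both $\tau$ and $P(\tau)$ are bounded below by a positive constant. Hence $q_{\tau,P(\tau)}\ge3c$ on $Q_1\setminus Q_\theta$ for some $c>0$. Let $A_j$ be the closure of $Q_{r_j}(\zeta_k)\setminus Q_{r_{j+1}}(\zeta_k)$, and let
\[
J_k=\{j:\ a_k\le j\le b_k,\ |V_x(\zeta_k)|\le cr_j\}.
\]
This is a possibly empty interval of integers. By \eqref{blow}, for large $k$ and all $j\in J_k$,
\[
cr_j^2\le V-V(\zeta_k)\le Cr_j^2\quad\text{on }A_j .
\]
The intervals $[cr_j^2,Cr_j^2]$ have bounded overlap. Let $m_j$ be the oscillation of $\varphi(V)$ on $A_j$, and let $\omega_k=\omega(V(\zeta_k),Cr_{a_k})$, which tends to $0$. By monotonicity of $\varphi$,
\[
\sum_{j\in J_k}m_j\le C\omega_k,\qquad m_j\le\omega_k\quad\text{for all }j\ge a_k .
\]
Let $(t',x')\in Q_{r_j}(\zeta_k)$ with $x'\ne x_k$. The segment from $(t_k,x')$ to $(t',x')$ is covered by the sets $A_i$ with $i\ge j$ and $|x'-x_k|\le r_i$. Therefore
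\[
|\varphi(V(t',x'))-\varphi(V(t_k,x'))|\le\sum_{i\ge j}m_i\mathbf 1_{\{|x'-x_k|\le r_i\}},
\qquad\eta(\zeta_k,r_j)\le\sum_{i\ge j}\theta^{(i-j)/2}m_i .
\]
Summing over the interval $J_k$ gives $\sum_{j\in J_k}\eta(\zeta_k,r_j)\le C\omega_k$. The other indices in \eqref{goal} satisfy $r_j<|V_x(\zeta_k)|/c$, and their total contribution tends to $0$ by Lemma \ref{noncrit}. This proves \eqref{goal}.
\end{proof}

\subsection{Sufficiency in higher dimensions}
For a finite potential we use the usual Dini iteration \cite{Kov,ZC}, with a modulus that depends on the base point.

\begin{proof}[Proof of Theorem \ref{main}(b)(ii)]
By Dini's theorem, $\I_\delta\to0$ locally uniformly as $\delta\to0$. Let $\mathcal E(\zeta,r)=r^{-2}\inf_\pi\sup_{Q_r(\zeta)}|V-\pi|$. The infimum is over polynomials $\pi$ of parabolic degree at most two that solve the frozen equation
\[
\partial_t\pi+H_\zeta(D^2\pi)+\varphi(V(\zeta))=0 .
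\]
Let $\bar v$ solve this equation in $Q_r(\zeta)$ with the same terminal and lateral values as $V$. By the maximum principle and \eqref{freeze}, $|V-\bar v|\le Cr^2(\omega(V(\zeta),Cr)+r^{1/2})$. Apply the interior $C^{2+\alpha}$ estimate to $\bar v-\pi$, and use the Taylor polynomial of $\bar v$ at $\zeta$ as the next approximation. For a small fixed $\vartheta$ we get
\[
\mathcal E(\zeta,\vartheta r)\le\tfrac12\mathcal E(\zeta,r)+C\omega(V(\zeta),Cr)+Cr^{1/2}.
\]
Thus $\sum_j\mathcal E(\zeta,\vartheta^j)$ converges locally uniformly. For a unit vector $e$, the $j$th and $(j+1)$st of the continuous functions
\[
\vartheta^{-2j}\big(V(t,x+\vartheta^je)+V(t,x-\vartheta^je)-2V(t,x)\big)
\]
differ by at most $C\mathcal E(\zeta,\vartheta^j)$. So these functions converge locally uniformly, and $\partial_{ee}V$ is continuous. Hence $D^2V$ is continuous, and by the equation so is $\partial_tV$.
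\end{proof}

For the heat equation, Step 3 of the scalar proof is replaced by Caffarelli's monotonicity formula \cite{Caf}, which we recall. From now on $\xi$ is a standard normal vector in $\R^n$ whenever it appears under $\E$. Let $v_+,v_-\ge0$ be bounded continuous subsolutions of $\partial_s+\frac12\Delta$ on $[0,s_0]\times\R^n$, with $v_+v_-=0$ and $v_\pm(0,0)=0$. Then
\begin{equation}\label{acf}
s\longmapsto\frac1{s^2}\prod_\pm\int_0^s\E|Dv_\pm(s',\sqrt{s'}\,\xi)|^2\,ds'\quad\text{is non-decreasing.}
\end{equation}
For $v_\pm=\langle p,\cdot\rangle^\pm$ this expression equals $|p|^4/4$.

\begin{proof}[Proof of Theorem \ref{main}(b)(iii)]
Now $\partial_tV+\frac12\Delta V+\varphi(V)=0$, and $V$ and $DV$ are bounded. We change $\varphi$ at distance more than $2$ from the range of $V$, so that $\mu$ becomes finite. This does not affect $\I$ near that range. We work on a strip $t\le T'<T$.

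{\bf Step 1: bounded derivatives.} This step is the argument of \cite{Sh}; see also \cite{SUW}. First replace $\varphi$ by a mollification, so that $V$ is smooth. Then $\partial_tV$ and $\partial_eV$ solve $(\partial_t+\frac12\Delta)v=-\varphi'(V)v$. Hence $|\partial_tV|$ and $(\pm\partial_eV-a)^+$, for $a\ge0$, are subsolutions. The linear $L^q$ estimates and the local maximum principle bound $\partial_tV$ on the strip.

Let $\mathcal J_e(\zeta,s)$ be the expression in \eqref{acf} for $v_\pm=(\pm\partial_eV(\zeta+\cdot)-|\partial_eV(\zeta)|)^+$. For a unit vector $e\perp DV(\zeta)$, \eqref{acf} and the energy inequality give
\[
\tfrac14|D^2V(\zeta)e|^4\le\mathcal J_e(\zeta,s_0)\le Cs_0^{-2}\|DV\|_\infty^4 .
\]
The equation bounds the remaining entry of $D^2V(\zeta)$. These bounds do not depend on the mollification, and the mollified solutions converge uniformly. So for the original $V$, the derivatives $\partial_tV$ and $D^2V$ are bounded on the strip, and $\mathcal J_e(\zeta,\cdot)$ is non-decreasing. For fixed $s$, $\mathcal J_e(\cdot,s)$ is continuous, because $D\partial_eV=0$ a.e. on each level set of $\partial_eV$.

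{\bf Step 2: the averaged Hessian.} Put $S(\zeta,s)=D_x^2\,\E V(t+s,x+\sqrt s\,\xi)$. This function is bounded, it is continuous for $s>0$, and
\begin{equation}\label{drift}
s\,\partial_sS(\zeta,s)=-\E\big[(\xi\xi^T-\Id)\,\varphi(V(t+s,x+\sqrt s\,\xi))\big].
\end{equation}
As $s\to0$, $S(\cdot,s)\to D^2V$ in distributions. It therefore suffices to show that, for each $\zeta_0$, $S(\zeta,s)$ has a limit as $(\zeta,s)\to(\zeta_0,0)$. Put $y_0=V(\zeta_0)$.

By \eqref{drift} and the Gaussian tail bound, $|s\,\partial_sS|\le C\omega(V(\zeta),s^{1/4})+Cs^{1/4}$. In view of \eqref{tail}, the limit exists if $\I(y_0)<\infty$.

Next we claim that, for fixed $N$,
\begin{equation}\label{Snon}
\sup_{s\le r^2}|S(\zeta,s)-S(\zeta,r^2)|\to0\quad\text{as }r\to0,\text{ uniformly over }r\le N|DV(\zeta)| .
\end{equation}
Let $y=V(\zeta)$ and $p=DV(\zeta)$. If we replace the argument of $\varphi$ in \eqref{drift} by $y+\sqrt s\langle p,\xi\rangle$, the right side becomes
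\[
-2s\,\frac{pp^T}{|p|^2}\,\frac{d}{ds}\E\varphi(y+\sqrt s\langle p,\xi\rangle).
\]
Its integral against $ds/s$ over any subinterval of $(0,r^2]$ is $o(1)$, by uniform continuity of $\varphi$. The replacement changes the argument by at most $Cs(1+|\xi|^2)$. The resulting error is thus $o(1)$ uniformly in $s\le r^2$. It is also at most
\[
C\int\E\Big[(1+|\xi|^2)\mathbf 1_{\{|y+\sqrt s\langle p,\xi\rangle-a|\le Cs(1+|\xi|^2)\}}\Big]\mu(da)\le C\Big(\frac{\sqrt s}{|p|}\Big)^{1/2}.
\]
For the last inequality, split according to whether $1+|\xi|^2\le(|p|/\sqrt s)^{1/2}$. On that set the event lies in a slab of width $C(\sqrt s/|p|)^{1/2}$, and on its complement Markov's inequality applies. Dominated convergence in the variable $s/r^2$ now proves \eqref{Snon}. In particular, the limit exists if $DV(\zeta_0)\ne0$.

{\bf Step 3: a limit of one sign.} Suppose now that $DV(\zeta_0)=0$ and $\I(y_0)=\infty$. Let $\zeta_k\to\zeta_0$ and $\rho_k\to0$, with $|DV(\zeta_k)|=o(\rho_k)$. By Step 1, the linear estimates and Liouville's theorem, a subsequence of $V_{\zeta_k,\rho_k}$ converges in every $W^{1,2}_{q,\mathrm{loc}}$ to some $q_{\tau,P}$. Along this subsequence,
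\begin{equation}\label{lim}
\tau+\tfrac12\tr P=-\varphi(y_0),\qquad S(\zeta_k,\rho_k^2)\to P,\qquad\mathcal J_e(\zeta_k,\rho_k^2)\to\tfrac14|Pe|^4 .
\end{equation}
When $\zeta_k\equiv\zeta_0$, we have $\tau=\tau_0:=w(\zeta_0)$.

We claim that for at least one limit with $\zeta_k\equiv\zeta_0$, the function $q_{\tau_0,P}(1,\cdot)$ does not change sign. As in \cite{IMN}, we differentiate the size of the averaged Hessian. Write $S=S(\zeta_0,s)$. By \eqref{drift},
\[
\frac s2\,\partial_s|S|^2=\int\Theta\Big(s,\frac{a-y_0}s\Big)\mu(da),\qquad
\Theta(s,a)=\E\big[(\langle S\xi,\xi\rangle-\tr S)\mathbf 1_{\{V_{\zeta_0,\sqrt s}(1,\xi)>a\}}\big].
\]
The first factor in $\Theta$ has mean zero, and $|V_{\zeta_0,\sqrt s}(1,\xi)|\le C(1+|\xi|^2)$. Hence $|\Theta(s,a)|\le C/|a|$.

Suppose that the claim is false. Then, for each limit, the random variable $\mathsf q=q_{\tau_0,P}(1,\xi)$ has no atoms and takes both signs. Consequently
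\[
\E[(\langle P\xi,\xi\rangle-\tr P)\mathbf 1_{\{\mathsf q>0\}}]=2\operatorname{Cov}(\mathsf q,\mathbf 1_{\{\mathsf q>0\}})>0 .
\]
By compactness, there are $c,\delta>0$ with $\Theta(s,a)\ge c$ for $s\le\delta$ and $|a|\le\delta$. Thus
\[
\frac s2\,\partial_s|S|^2\ge c\,\omega(y_0,\delta s)-C\int_{\{|a-y_0|>\delta s\}}\frac{s}{|a-y_0|}\,\mu(da).
\]
Integrate against $ds/s$ over $(0,\delta)$. The first term gives $+\infty$, while the second gives at most $C\mu(\R)/\delta$. This contradicts the boundedness of $S$ and proves the claim.

Passing to $-V$ if necessary, we have therefore found a limit $q_{\tau_0,P_0}$ at $\zeta_0$ with $\tau_0\ge0$ and $P_0\ge0$.

{\bf Step 4: stability of this limit.} Let $\zeta_k\to\zeta_0$ and $r_k\to0$ be arbitrary. Put $\rho_k=\max\{r_k,N_k|DV(\zeta_k)|\}$. By \eqref{Snon}, we can let $N_k\to\infty$ so slowly that $\rho_k\to0$ and $S(\zeta_k,r_k^2)-S(\zeta_k,\rho_k^2)\to0$. Take any limit $q_{\tau,P}$ as in \eqref{lim}. For each $e$,
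\[
\tfrac14|Pe|^4\le\lim_{s\to0}\lim_{k\to\infty}\mathcal J_e(\zeta_k,s)=\lim_{s\to0}\mathcal J_e(\zeta_0,s)=\tfrac14|P_0e|^4 .
\]
Let $(e_i)$ be an orthonormal eigenbasis of $P_0$, with eigenvalues $\lambda_i\ge0$. Then $\langle Pe_i,e_i\rangle\le|Pe_i|\le\lambda_i$. On the other hand, $\tau\le\tau_0$ by Lemma \ref{usc}, so \eqref{lim} gives $\tr P\ge\tr P_0$. All these inequalities must be equalities, and thus $P=P_0$. We conclude that $S(\zeta_k,r_k^2)\to P_0$, as required.
\end{proof}

\section{Applications}\label{s5}

We apply the criterion to some generators. Let $n=1$, and fix any coefficients satisfying {\bf (A1)} and {\bf (A2)}. Note that $\I$ is finite and continuous wherever $\varphi$ is locally Lipschitz.

\begin{example}[Dini continuity is not needed]
Let $\varphi_1(y)=-\operatorname{sgn}(y)/\log(e+1/|y|)$, with $\varphi_1(0)=0$. This function is smooth away from $0$, and $\I(0)=\infty$. By lower semicontinuity, {\bf (D)} holds. Every value function is therefore classical, although the Dini integral of $\varphi_1$ diverges at $0$.
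\end{example}

\begin{example}[No weaker modulus suffices]
Let $\varrho$ be any concave modulus of continuity with $\int_0^1\varrho(s)\,ds/s=\infty$. For $k\ge1$ choose $\varepsilon_k\in(0,2^{-k})$ such that
\[
4^{-k}\int_{\varepsilon_k}^{2^{-k}}\big(\varrho(s)-\varrho(\varepsilon_k)\big)\frac{ds}s\ge k,
\]
and put
\[
\varphi_2(y)=-\sum_{k\ge1}4^{-k}\varrho\Big(\big(\varepsilon_k\vee(y-2^{-k})\big)\wedge2^{-k}\Big).
\]
Then $\varphi_2$ is bounded and non-increasing, has modulus $\varrho$, and is locally Lipschitz away from $0$. Since $\omega(0,s)\le Cs^2$, we have $\I(0)<\infty$, whereas $\I(2^{-k})\ge k$. So {\bf (D)} fails, and some smooth terminal cost has a value function that is not classical.
\end{example}

\begin{example}[A further singularity restores regularity]
The sum $\varphi_1+\varphi_2$ is locally Lipschitz away from $0$, and its potential is infinite at $0$. Hence it satisfies {\bf (D)}. Its oscillation exceeds that of $\varphi_2$ on every interval, yet all its value functions are classical.
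\end{example}

\begin{example}[Failure is generic]
Consider the bounded continuous non-increasing functions with the uniform metric. For each $y$, the map $\varphi\mapsto\I(y)$ is lower semicontinuous. So the functions with $\I=\infty$ on $\mathbb Q$ form a countable intersection of open sets. This set is dense, since we may add $\varepsilon\sum_k2^{-k}\varphi_1(\cdot-a_k)$, where $(a_k)$ enumerates $\mathbb Q$. As $\I$ is locally integrable, these functions violate {\bf (D)}. Thus a generic generator, in the sense of Baire, has a non-classical value function.
\end{example}

\appendix
\section*{Appendix: An estimate in the time variable}

We use the method of incremental quotients from \cite[Section 5.3]{CC}. It was applied to time regularity in \cite{CLK}.

\begin{proof}[Proof of Lemma \ref{camp}]
By translation and parabolic scaling we may work on $Q_1$. The rescaled function $v$ solves
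\[
\partial_tv+H_\zeta(D^2v)+k(x)=R,
\]
where $k$ is the rescaled function $\varphi(V(t,\cdot))$ at the initial time of the cylinder. By \eqref{freeze}, the normalized $L^{n+1}$ norm of $R$ is at most $\varepsilon:=\eta(\zeta,r)+Cr^{1/2}$. Let $\bar v$ be the viscosity solution of the same equation with $R=0$ and the same terminal and lateral values. The maximum principle gives $|v-\bar v|\le C\varepsilon$.

Write $\tau=\tau(\zeta,r)$ and $N=E(\zeta,r)+\varepsilon$. Set
\[
z_\ell(t,x)=\bar v(t+\ell,x)-\bar v(t,x)-\ell\tau .
\]
Then $|z_\ell|\le CN$. The equation of $\bar v$ is invariant under time shifts, so $z_\ell$ satisfies the homogeneous Pucci inequalities.

Suppose that $|z_\ell|\le CN\ell^\beta$ on some cylinder, for all small $\ell$. On a smaller cylinder, the Krylov-Safonov estimate with exponent $\alpha$ gives
\[
|z_{2\ell}-2z_\ell|=|z_\ell(\cdot+\ell,\cdot)-z_\ell|\le CN\ell^{\beta+\alpha/2}.
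\]
Summing over dyadic multiples of $\ell$ yields $|z_\ell|\le CN\ell^{\min\{1,\beta+\alpha/2\}}$, provided that $\beta+\alpha/2\ne1$. We take $\alpha$ irrational and start from $\beta=0$. After finitely many steps we reach $\beta=1$. One more application of the H\"older estimate, now to $z_\ell/\ell$, bounds $\partial_t\bar v-\tau$ by $CN$ in $C^{\alpha/2,\alpha}(Q_{1/2})$. Hence
\[
|v(t,x)-v(0,x)-t\,\partial_t\bar v(0,0)|\le CN\theta^{2+\alpha}+C\varepsilon\quad\text{on }Q_\theta .
\]
Evaluating at $(\theta^2,0)$ shows that $\partial_t\bar v(0,0)$ may be replaced here by $\tau(\zeta,\theta r)$, at the cost of a factor $2$. For a small fixed $\theta$ we obtain
\[
E(\zeta,\theta r)\le\tfrac12E(\zeta,r)+C\eta(\zeta,r)+Cr^{1/2}.
\]
By \eqref{etaom}, iteration gives $E(\zeta,r)\to0$ uniformly. Finally, the definition of $E$ gives
\[
|\tau(\zeta,\theta r)-\tau(\zeta,r)|\le\theta^{-2}E(\zeta,r).
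\]
Summing the last two displayed inequalities over the scales $\theta^jr$ proves \eqref{sum}.
\end{proof}

\end{document}
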